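# One Missing Edge Suffices: Generic Uniqueness of Graphs from the Multiset of Spectral Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple and successful graph descriptor lists the spectral distances between all pairs of nodes and forgets which pair each number came from. It rests on the assumption that this multiset still encodes the graph. We prove the assumption for *every* connected non-complete graph and almost every choice of its edge weights. For the biharmonic distance, no other weighted graph with at most as many edges has the same multiset. For the heat diffusion distance, no other non-complete weighted graph does. The determination is locally Lipschitz, so it survives binning into a sufficiently fine histogram. For the heat distance we also give an algebraic certificate that applies to explicit weights, including unit weights. Complete graphs are a true exception for every continuous distance. For the harmonic distance, the statement fails even on sparse planar graphs.

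## 1 Introduction

Verma and Zhang [15] introduced the family of graph spectral distances (FGSD), which includes the harmonic, biharmonic and heat diffusion distances. They represent a graph by the multiset $\mathcal R$ of its pairwise distances, called its *spectrum*, and classify graphs using the histogram $\mathcal F$ of $\mathcal R$. Their founding assumption is that the multiset retains the structure of the graph. They prove that the *labeled* distance matrix does. For the multiset, their main evidence is an enumeration of graphs with at most ten nodes, in which the harmonic spectrum has a few collisions and the biharmonic spectrum has none.

There is a reason to doubt the assumption. Spectral distances are squared distances between $N$ points in $\mathbb R^{N-1}$, the vertices of a simplex. Generic point sets in $\mathbb R^d$ are determined by their unlabeled distances when $N\ge d+2$ [3], because a wrong labeling violates a polynomial relation among the distances. The edge lengths of a simplex satisfy no such relation. Any obstruction of this kind must therefore come from the edges that the graph lacks.

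We show that one missing edge is enough. Suppose that a wrong labeling produces a graph with a missing edge, for a set of weights of positive measure. Then one entry of a matrix square root, or of a matrix logarithm, vanishes identically. The singularities of these functions, together with the Galois group of the Laplacian eigenvalues, rule this out. **Our contributions are the following.**

- Almost every weighting of every connected non-complete graph is the unique sparsest graph with its biharmonic spectrum (Theorem 1).
- For the heat spectrum, uniqueness holds among all non-complete weighted graphs (Theorem 2). It can be certified for explicit weights (Theorem 3).
- Among competitors with bounded weights and no more edges, a fine histogram determines the edge set exactly and the weights approximately (Theorem 4).
- Uniqueness can fail for complete graphs, against complete competitors, for special weights, and for the harmonic distance (Theorem 5).

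## 2 Related Work

Earlier work falls into three groups. The first concerns unlabeled Euclidean distances. Boutin and Kemper [3] proved the theorem quoted above. Gortler, Theran and Thurston [6] extended it to the unlabeled edge lengths of generically globally rigid graphs in dimension at least two, comparing graphs with equally many nodes and edges. These are the closest results to ours, and Theorem 1 is modeled on their formulation. Like [6], we finish with a combinatorial step going back to Whitney [16]. Their proofs use the low rank of a Gram matrix, whereas our Gram matrices have full rank.

The second group studies the harmonic (resistance) spectrum of unweighted graphs. Xu, Zhou and Pan [17] construct arbitrarily large families sharing one spectrum. Positive results treat particular families, such as complete bipartite graphs [10, 11]. Theorem 2 of [15] compares graphs with different numbers of edges by a monotonicity argument, which applies when one is a spanning subgraph of the other. We know of no earlier uniqueness theorem for the multiset of biharmonic distances [9] or heat distances on general graphs, although distributions of spectral distances are also used in shape recognition [4].

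The third group bounds the power of spectral invariants by the Weisfeiler–Leman hierarchy [5, 18]. These bounds imply collisions on strongly regular graphs, which we recall in Theorem 5(c).

## 3 Graph Spectral Distances and Their Rearrangements

**Setup and Notation**: Graphs are simple and connected, with $N$ nodes. Put $n=N-1$ and $m=\binom N2$. A weighting of $G=(V,E)$ is a vector $w\in(0,\infty)^E$, and $L=L(w)$ is its Laplacian. Isomorphisms preserve weights.

Let $\mathbb S$ be the space of real symmetric matrices $X$ with $X\mathbf 1=0$. We treat them as operators on $\mathbf 1^\perp$. Eigenvalues, determinants, definiteness and matrix functions all refer to that space. Its identity operator is $\Pi=I-\mathbf 1\mathbf 1^T/N$. The map

$$D(X)_{xy}=X_{xx}+X_{yy}-2X_{xy}$$

is a linear bijection from $\mathbb S$ to $\mathbb R^m$, defined over $\mathbb Q$. The $f$-spectral distances of [15] are the entries of $\mathcal S_f=D(f(L))$, and $\mathcal R$ is their multiset. We consider two kinds of filter.

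- The *polyharmonic* filter is $f(\lambda)=\lambda^{-p}$. It is harmonic for $p=1$ and biharmonic for $p=2$.
- The *heat* filter is $f(\lambda)=e^{-t\lambda}$, with $t>0$.

**Rearrangements**: A *rearrangement* is a permutation $\sigma$ of the $m$ node pairs. It is a *relabeling* if it is induced by a permutation of the nodes. Rearrangements act linearly on $\mathbb S$ by $D(\sigma X)_{\sigma e}=D(X)_e$. The vector $D(\Pi)$ is constant, and the entries of $D(X)$ sum to $N\operatorname{tr}X$. Hence

$$\sigma\Pi=\Pi,\qquad \operatorname{tr}\sigma X=\operatorname{tr}X. \tag{1}$$

Laplacians $L$ and $L'$ have the same multiset $\mathcal R$ exactly when $f(L')=\sigma f(L)$ for some rearrangement $\sigma$.

We say that $\mathcal R$ **determines** $(G,w)$ **within** a class $\mathcal C$ if, whenever this equation holds for a member of $\mathcal C$, the rearrangement $\sigma$ is a relabeling. Since $f$ is injective, every member of $\mathcal C$ with the same spectrum is then isomorphic to $(G,w)$.

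**Galois-Generic Weights**: Let $\chi(x)=\det(x\Pi-L)$, a polynomial of degree $n$. We call $(G,w)$ *Galois-generic* if the Galois group of $\chi$ over the field $\mathbb Q(w)$ is the full symmetric group $S_n$.

## 4 Uniqueness of the Graph Spectrum

Call $p>0$ *admissible* if $k/p$ is never an integer for odd $k$. Even integers and irrational numbers are admissible.

**Theorem 1 (Uniqueness of the Biharmonic Spectrum)** *Let $f(\lambda)=\lambda^{-p}$ with $p$ admissible, for example $p=2$. Let $G=(V,E)$ be any connected non-complete graph. For every $w$ outside a closed null subset of $(0,\infty)^E$, the spectrum $\mathcal R$ determines $(G,w)$ within the class of all weighted graphs with at most $|E|$ edges.*

**Implications**: The graph may be a tree, a mesh, a strongly regular graph, or a complete graph with one edge removed. The competitor's weights are arbitrary. After a null set of weightings is deleted from each non-complete graph, the biharmonic spectrum is a complete invariant of all that remain. To see this, apply the theorem to whichever of two graphs has more edges.

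The proof follows $\sigma f(L(w))$ as $w$ varies. If an eigenvalue crossed zero, the branching of its $p$-th root would force a proper part of the competitor's spectral expansion to vanish at a missing edge. The Galois group forbids this. The matrix therefore stays positive semidefinite, which forces $\sigma$ to preserve cuts.

**Theorem 2 (Uniqueness of the Heat Spectrum)** *Let $f(\lambda)=e^{-t\lambda}$ with $t>0$ fixed, and let $G$ be any connected non-complete graph. For every $w$ outside a closed null subset of $(0,\infty)^E$, the spectrum $\mathcal R$ determines $(G,w)$ within the class of all non-complete weighted graphs.*

**Implications**: Here the competitor may have many more parameters than $G$. A tree with $N-1$ generic weights cannot be imitated by any choice of $m-1$ weights. Among all $m!$ ways of assigning the distances to node pairs, only the relabelings give a graph with a missing edge. The proof uses Ax's functional version of Schanuel's conjecture [1].

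### 4.1 Uniqueness for Explicit Weights

A null set could contain every weighting that can be stored on a computer. For the heat spectrum we can treat such weightings directly.

**Theorem 3 (Certified Uniqueness)** *Let $(G,w)$ have rational weights, and let $f(\lambda)=e^{-t\lambda}$.*

*(a) If $\chi$ is irreducible over $\mathbb Q$, then for every rational $t>0$ the spectrum determines $(G,w)$ within all graphs with algebraic weights, complete graphs included.*

*(b) If $(G,w)$ is Galois-generic, then for all but countably many $t>0$ the spectrum determines it within all non-complete graphs with real weights.*

*(c) For every connected $G$, the proportion of Galois-generic weightings in $\{1,\dots,M\}^E$ tends to $1$ as $M\to\infty$.*

**Implications**: The hypothesis of (a) is checked by factoring one polynomial. It makes sense for unweighted graphs, and it requires no enumeration of competitors.

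## 5 Stability of the Graph Spectrum

The stability bounds of [15] control the spectrum in terms of the graph. The next result controls the graph in terms of the spectrum. Write $W$ for the weighted adjacency matrix.

**Theorem 4 (Inverse Stability)** *Let $f$, $(G,w)$ and the class of competitors be as in Theorem 1 or Theorem 2, and let $B>0$. There are $\delta,C>0$, depending on these data, with the following property. Suppose that a competitor on $N$ nodes has weights at most $B$, and that the two sorted spectra differ entrywise by at most $\varepsilon\le\delta$. Then, for some permutation matrix $P$,*

$$\max_{x,y}\big|(W'-PWP^T)_{xy}\big|\le C\varepsilon .$$

**Implications**: Equal histograms with bin width $h$ give $\varepsilon\le h$. For small $h$, the feature vector $\mathcal F$ therefore determines the weights within $Ch$. If also $Ch<\min_e w_e$ and the competitor has at most $|E|$ edges, the two edge sets agree after relabeling. The constants are not uniform in $w$.

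## 6 Limits of Uniqueness

**Theorem 5 (Exceptions)** *Let $N\ge4$.*

*(a) Assign a real number to each node pair of each weighted complete graph on $N$ nodes, continuously in the weights and compatibly with relabeling. Then two non-isomorphic weighted complete graphs have the same multiset. For the filters of Section 3, every weighting in some nonempty open set belongs to a family of $m!/N!$ non-isomorphic graphs with one spectrum.*

*(b) For the filters of Theorems 1 and 2, a nonempty open set of weightings of $K_N$ minus an edge share their spectrum with a weighted complete graph.*

*(c) Two non-isomorphic unweighted graphs on $16$ nodes have the same spectrum for every filter.*

*(d) Let $G$ consist of $k\ge2$ triangles sharing one node. Every weighting in some nonempty open set belongs to a family of $k!$ non-isomorphic weightings of $G$ with one harmonic spectrum.*

**Implications**: It is asked in [15] whether some graph distance always gives different multisets to non-isomorphic graphs. On weighted graphs, (a) rules out every continuous candidate. Part (b) shows that the class of competitors in Theorem 2 cannot in general include complete graphs. Part (c) is the biharmonic collision requested in [15], and is implicit in [5, 18]. Part (d) and Theorem 1 separate the harmonic from the biharmonic distance, in the direction suggested by the enumeration in [15].

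We have not classified the harmonic case. We expect the mechanism in (d) to be its only generic obstruction.

**Conjecture (Harmonic Spectrum)** *For every connected $G$ and almost every $w$, each weighted graph with at most $|E|$ edges and the same harmonic spectrum arises, up to relabeling, by permuting the resistances of those edges whose endpoints have the same closed neighborhood, that neighborhood being a clique.*

## 7 Conclusion

On every connected non-complete graph, the multisets of biharmonic and heat distances generically determine both the edges and their weights, within the classes stated above. Several questions remain open: the harmonic conjecture, the other inadmissible exponents such as $p=3$, denser competitors in Theorem 1, and efficient reconstruction from $\mathcal R$.

# Supplementary Material

## 1 Notation and Lemmas

For $N\le3$ every rearrangement is a relabeling, so the uniqueness proofs assume $N\ge4$. When $L$ has simple eigenvalues $\lambda_1,\dots,\lambda_n$, its eigenprojectors are

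$$P_j=\prod_{i\ne j}\frac{L-\lambda_i\Pi}{\lambda_j-\lambda_i}.$$

The Galois group of $\chi$ permutes the $P_j$ as it permutes the $\lambda_j$. We use the following classical results.

- **Rellich's theorem** [7, §II.6]. A real-analytic family of real symmetric matrices on an interval has real-analytic eigenvalues and a real-analytic orthonormal eigenbasis.
- **Invariance of domain** [12, §2.B]. A continuous injection from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is an open map.
- **Specialization** [8, §VII.2]. Suppose that setting some variables to zero in a monic polynomial over $\mathbb Q[w]$ gives a separable polynomial. Then its Galois group embeds in the original one as a permutation group.
- **Ax's theorem** [1]. If holomorphic germs $u_1,\dots,u_r$ in one variable are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

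A *cut* is the set of all node pairs separated by a subset of $V$. The cuts form a subspace of $\mathbb F_2^m$ of dimension $n$.

**Lemma 1 (after Whitney [16])** *A rearrangement that preserves the cut space, or maps triangles to triangles, is a relabeling.*

**Proof**: The triangles span the orthogonal complement of the cut space, so the second hypothesis implies the first. For $N\ge4$, the smallest nonempty cuts are exactly the $N$ stars. Thus $\sigma$ permutes the stars. The pair $xy$ is the intersection of the stars at $x$ and $y$, so this permutation of the nodes induces $\sigma$. ∎

**Lemma 2** *A connected graph with weights algebraically independent over $\mathbb Q$ is Galois-generic.*

**Proof**: Treat the weights as indeterminates. The polynomial $\chi$ is monic in $x$ and homogeneous in $(x,w)$. It has degree at most one in each $w_e$, since $w_e$ multiplies a matrix of rank one.

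First let $G$ be a tree. By the matrix-tree theorem, $\chi(0)=\pm N\prod_e w_e$. Suppose that $\chi=AB$ with monic factors of positive degree in $x$. By Gauss's lemma they are polynomials in $(x,w)$, and they are homogeneous. Each $w_e$ occurs in exactly one factor. Each factor involves some weight, because $\chi(0)\ne0$. Hence there are adjacent edges $e,e'$ with $w_e$ in $A$ and $w_{e'}$ in $B$. Setting all other weights to zero and cancelling $x^{n-2}$ gives

$$x^2-2(w_e+w_{e'})x+3w_ew_{e'}=(x-\alpha w_e)(x-\beta w_{e'}).$$

This requires $\alpha=\beta=2$ and $\alpha\beta=3$, which is impossible. So $\chi$ is irreducible, and its Galois group is transitive.

Now induct on $n$, the case $n=1$ being trivial. Setting the weight of a leaf edge to zero turns $\chi$ into $x$ times the polynomial of the smaller tree. This is separable, with group $S_{n-1}$. A transitive subgroup of $S_n$ containing a point stabilizer $S_{n-1}$ is all of $S_n$.

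For general $G$, specialize to a spanning tree. ∎

**Lemma 3** *Let $L$ be the Laplacian of a Galois-generic weighted graph.*

*(a) Its eigenvalues are linearly independent over $\mathbb Q$.*

*(b) For nodes $a\ne b$ and any proper nonempty $I\subset\{1,\dots,n\}$, we have $\sum_{i\in I}\lambda_i(P_i)_{ab}\ne0$.*

**Proof**: Let $\gamma_i$ denote either $\lambda_i$ or $\lambda_i(P_i)_{ab}$. Suppose that $\sum q_i\gamma_i=0$ with rational coefficients, and that $q_i\ne q_j$ for some $i,j$. Apply the Galois transposition $(i\,j)$ and subtract. This gives $\gamma_i=\gamma_j$, and the action of $S_n$ then makes all the $\gamma_i$ equal.

The eigenvalues are distinct and have positive sum, which proves (a). If the sum in (b) vanished, all the numbers $\lambda_i(P_i)_{ab}$ would be equal, and hence zero. But $\sum_i(P_i)_{ab}=\Pi_{ab}=-1/N$. ∎

Put $g(y)=y^{-1/p}$ for the polyharmonic filter and $g(y)=-t^{-1}\log y$ for the heat filter. Then $g$ inverts $f$, and it is a real-analytic matrix function on the positive definite cone. Define

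$$\Omega_\sigma=\{w\in(0,\infty)^E:\sigma f(L(w))\succ0\},\qquad L^\sigma(w)=g\big(\sigma f(L(w))\big).$$

The map $L^\sigma$ is injective and real-analytic on the open set $\Omega_\sigma$. A competitor that matches $(G,w)$ through $\sigma$ must have Laplacian $L^\sigma(w)$.

**Lemma 4** *There is a closed null set $Z\subset(0,\infty)^E$ with the following property. If $w\in\Omega_\sigma\setminus Z$, then every entry of $L^\sigma$ that vanishes at $w$ vanishes on a neighborhood of $w$.*

**Proof**: For each $\sigma$ with $\Omega_\sigma\neq\emptyset$, include in $Z$ the zeros of $\det\sigma f(L(w))$. On each component of $\Omega_\sigma$, also include the zeros of every entry of $L^\sigma$ that is not identically zero there. These are countably many zero sets of nonzero analytic functions on connected open sets, so $Z$ is null. It is closed because the determinant vanishes on the boundary of $\Omega_\sigma$. ∎

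The set $Z$ is the exceptional set in Theorems 1 and 2.

## 2 Proof of Theorem 1

Let $w\notin Z$. Suppose that $L^\sigma(w)$ is the Laplacian of a weighting of a graph $H$ with at most $|E|$ edges. Then $H$ has a missing edge $ab$. We show that $\sigma$ is a relabeling.

**Step 1: The competitor can be taken generic.** By Lemma 4, on a neighborhood of $w$ the matrix $L^\sigma$ remains the Laplacian of a weighting of $H$. This gives a continuous injection from an open subset of $\mathbb R^{E}$ into $\mathbb R^{E(H)}$. By invariance of domain, $|E(H)|=|E|$ and the image is open.

By Lemma 2, the neighborhood therefore contains a point $w_0$ for which $L^\sigma(w_0)$ is Galois-generic. The entry $L^\sigma_{ab}$ vanishes near $w_0$.

**Step 2: $\sigma f(L(w_1))\succeq0$ for every weighting $w_1$ of $G$.** Put

$$Y(s)=\sigma f\big(L((1-s)w_0+sw_1)\big).$$

This is real-analytic on an interval containing $[0,1]$. Let $y_i(s)$ and $\phi_i(s)$ be analytic eigenvalues and orthonormal eigenvectors, and put $c_i=\phi_i(a)\phi_i(b)$. Each $y_i$ is positive at $0$, so it has finitely many zeros in $[0,1]$. Near $s=0$, the functions $\mu_i=y_i^{-1/p}$ satisfy

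$$\sum_{i=1}^n\mu_i(s)c_i(s)=0. \tag{2}$$

We claim that the order $k$ of every zero of every $y_i$ in $[0,1]$ satisfies $k/p\in\mathbb Z$. Suppose not, and let $s_*$ be the first point at which this fails.

At an earlier zero $s_0$ of $y_i$, the order $k$ is even, because $p$ is admissible. So $y_i\ge0$ on $[0,s_*]$. Near $s_0$ we can write $y_i=(s_0-s)^kh$ with $h$ analytic and positive, and $(s_0-s)^{-k/p}h^{-1/p}$ is meromorphic there. Thus each $\mu_i$ continues meromorphically along $[0,s_*)$, equal to $\pm y_i^{-1/p}$ between consecutive zeros. Identity (2) persists under this continuation.

Let $k_i\ge0$ be the order of $y_i$ at $s_*$. Just to the left of $s_*$,

$$\mu_i(s)c_i(s)=(s_*-s)^{-k_i/p}\,h_i(s),$$

where $h_i$ is analytic at $s_*$. Group the terms of (2) by the class of $k_i/p$ modulo $\mathbb Z$. Nonzero sums from different groups have different leading exponents and cannot cancel. So every group sums to zero.

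Consider the group $I=\{i:k_i/p\in\mathbb Z\}$. It is proper, by the choice of $s_*$. It is nonempty, because (1) gives $\operatorname{tr}Y(s_*)>0$, so some $k_i$ is zero. The meromorphic function $\sum_{i\in I}\mu_ic_i$ vanishes on an interval, and hence also at $s=0$. This contradicts Lemma 3(b) for $L^\sigma(w_0)$, and proves the claim.

By admissibility, all zeros have even order. No eigenvalue changes sign, so $Y(1)\succeq0$.

**Step 3: Cuts map to partitions.** By continuity, Step 2 also holds for nonnegative weights whose support is connected and spanning. Fix a spanning tree $T$ of $G$. For $e\in T$, let $S_e$ be one component of $T-e$, and let $\delta_e$ be the cut it defines.

Give weight $\eta$ to $e$, weight $1$ to the rest of $T$, and weight $0$ to all other edges. As $\eta\to0$, the smallest eigenvalue $\lambda_1$ tends to zero while the others stay bounded away from zero. So $\lambda_1^{p}f(L)$ tends to the projector $X_e$ onto the line spanned by $\Pi\mathbf 1_{S_e}$. It follows that $\sigma X_e\succeq0$.

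The vector $D(X_e)$ is a positive multiple of the indicator of $\delta_e$. Hence the indicator of $\sigma\delta_e$ lists the squared distances of some Euclidean point configuration. Being at distance zero is an equivalence relation. Therefore $\sigma\delta_e$ is the set of pairs separated by some partition of $V$.

**Step 4: These partitions have two parts.** List the edges of $T$ as $e_1,\dots,e_n$, with $e_1$ arbitrary. The set

$$\sigma\delta_{e_1}\cup\dots\cup\sigma\delta_{e_j}$$

consists of the pairs separated by the common refinement of the first $j$ partitions. These sets increase strictly with $j$, because the pair $e_j$ lies in $\delta_{e_j}$ and in no other $\delta_{e_i}$. So the number of parts increases strictly with $j$. It is at least $2$ for $j=1$ and at most $N$ for $j=N-1$. It must therefore equal $2$ for $j=1$.

Thus every $\sigma\delta_e$ is a cut. The $n$ cuts $\delta_e$ are linearly independent, so they span the cut space. By Lemma 1, $\sigma$ is a relabeling. ∎

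## 3 Proof of Theorem 2

**Lemma 5** *Suppose that $\chi$ is irreducible over $\mathbb Q(w)$ and that $\sigma P_1$ has rank one. Then $\sigma$ is a relabeling.*

**Proof**: Choose an eigenvector $u$ for $\lambda_1$ with entries in $\mathbb Q(w,\lambda_1)$, so that $P_1=uu^T/\|u\|^2$. By (1), $\sigma P_1$ has trace one. Hence $\sigma P_1=vv^T/\|u\|^2$ for a real vector $v$. For a pair $e=xy$ put $b_e=\mathbf 1_x-\mathbf 1_y$. Applying $D$ gives

$$b_{\sigma e}\cdot v=\pm\,b_e\cdot u\qquad\text{for all pairs }e. \tag{3}$$

Let $U$ be the $n$-dimensional $\mathbb Q$-space of rational vectors orthogonal to $\mathbf 1$. It is spanned by the $b_e$. If $b\in U$ is orthogonal to $u$, it is orthogonal to all Galois conjugates of $u$. By irreducibility these form an eigenbasis, so $b=0$. Thus $b\mapsto b\cdot u$ is injective on $U$. By (3), the map $b\mapsto b\cdot v$ has the same image, so it is injective too.

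Consequently a set of vectors $b_e$ is linearly dependent exactly when the corresponding set of vectors $b_{\sigma e}$ is. Three distinct pairs give dependent vectors exactly when they form a triangle. Lemma 1 applies. ∎

**Lemma 6** *Let $L$ be the Laplacian of a Galois-generic weighted graph, and let $a\ne b$. Suppose that, for all $t$ in an open interval, $Y(t)=\sigma e^{-tL}$ is positive definite and $(\log Y(t))_{ab}=0$. Then $\sigma$ is a relabeling.*

**Proof**: Work in the field of meromorphic germs at a point of the interval. Put $z_j=e^{-t\lambda_j}$ and $M_j=\sigma P_j$, so that $Y=\sum_jz_jM_j$. By Lemma 3(a), distinct monomials in the $z_j$ are distinct exponentials. The $z_j$ are therefore algebraically independent over $\mathbb C$. The polynomial

$$\Delta(z)=\det\sum_jz_jM_j$$

is homogeneous of degree $n$, and $\Delta(1,\dots,1)=1$ by (1).

Let $y_1,\dots,y_r$ be the distinct eigenvalue germs of $Y$, and let $\ell_i=\log y_i$. The field $K=\mathbb C(z_1,\dots,z_n,y_1,\dots,y_r)$ is a finite extension of $\mathbb C(z)$. The eigenprojector for $y_i$ is a polynomial in $Y$ over $K$, so its $ab$ entry $c_i$ lies in $K$. We have

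$$\sum_i c_i\ell_i=0,\qquad \sum_ic_i=-\frac1N. \tag{4}$$

**Step 1: Some $z_j$ divides $\Delta$.** Suppose that none does. On $\mathbb C(z)$, let $\nu_j$ be the valuation given by the order of divisibility by $z_j$. Let $\nu_0$ be the valuation given by the order of vanishing at the origin. Extend each to $K$. We claim that

$$\nu_j(y_i)=0\quad(1\le j\le n),\qquad \nu_0(y_i)=1. \tag{5}$$

The $y_i$ are integral over $\mathbb C[z]$, so $\nu_j(y_i)\ge0$. Their product with multiplicities is $\Delta$, and $\nu_j(\Delta)=0$. This proves the first equality. For the second, apply the same argument to $Y/z_1$. Its entries have $\nu_0\ge0$, and its determinant has $\nu_0=0$.

Reorder so that $\ell_1,\dots,\ell_s$ is a maximal subfamily that is $\mathbb Q$-linearly independent modulo constants. The $n+s$ germs

$$-t\lambda_1,\ \dots,\ -t\lambda_n,\ \ell_1,\ \dots,\ \ell_s$$

are also independent in this sense. Indeed, an integer relation would make some product $\prod_j z_j^{\alpha_j}\prod_{l\le s}y_l^{\beta_l}$ constant. Applying $\nu_j$ gives $\alpha_j=0$ for each $j$, and then every $\beta_l$ is zero.

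By Ax's theorem, $K(t,\ell_1,\dots,\ell_s)$ has transcendence degree at least $n+s+1$. Since $K$ has transcendence degree $n$, the germs $\ell_1,\dots,\ell_s$ are algebraically independent over $K$.

For each $i$, write $\ell_i=\sum_{l\le s}q_{il}\ell_l+\kappa_i$, with $q_{il}\in\mathbb Q$ and $\kappa_i\in\mathbb C$. The first equation in (4) now gives

$$\sum_ic_iq_{il}=0\qquad\text{for every }l\le s.$$

On the other hand, clear denominators in the expression for $\ell_i$, exponentiate, and apply $\nu_0$. By (5), this gives $\sum_lq_{il}=1$. Therefore

$$\sum_ic_i=\sum_l\sum_ic_iq_{il}=0,$$

contradicting the second equation in (4).

**Step 2: $M_1$ has rank one.** The variable $z_j$ divides $\Delta$ exactly when $\det\sum_{i\ne j}z_iM_i$ is the zero polynomial. Since $\sigma$ is defined over $\mathbb Q$, the Galois group permutes the $M_j$ transitively. So every $z_j$ divides $\Delta$, and $\Delta=z_1\cdots z_n$. Using $\sum_jM_j=\Pi$, we obtain

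$$\det(x\Pi-M_1)=\Delta(x-1,x,\dots,x)=(x-1)x^{n-1}.$$

As $M_1$ is real symmetric, it has rank one. Lemma 5 completes the proof. ∎

**Proof of the theorem**: Let $w\in\Omega_\sigma\setminus Z$, and suppose that $L^\sigma(w)_{ab}=0$ for some $a\ne b$. This holds whenever a non-complete competitor matches $(G,w)$ through $\sigma$. By Lemma 4, the entry vanishes on a neighborhood of $w$. By Lemma 2, that neighborhood contains a Galois-generic weighting $w_0$, and it also contains $sw_0$ for all $s$ near $1$. Since $e^{-tL(sw_0)}=e^{-tsL(w_0)}$, Lemma 6 shows that $\sigma$ is a relabeling. ∎

## 4 Proof of Theorem 3

**(a)** Let the competitor have distinct eigenvalues $\mu$, with eigenprojectors $P'_\mu$. Matching through $\sigma$ means that

$$\sum_je^{-t\lambda_j}\sigma P_j=\sum_\mu e^{-t\mu}P'_\mu .$$

All exponents and all entries of the matrices $\sigma P_j$ and $P'_\mu$ are algebraic. By the Lindemann–Weierstrass theorem [2, Theorem 1.4], exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence the nonzero matrix $\sigma P_1$ is one of the projectors $P'_\mu$. Its trace is one, so its rank is one. Lemma 5 applies.

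**(b)** Fix a rearrangement $\sigma$ that is not a relabeling, and fix a pair $ab$. The set of $t>0$ with $\sigma e^{-tL}\succ0$ is a countable union of open intervals. By Lemma 6, the analytic function $(\log\sigma e^{-tL})_{ab}$ is not identically zero on any of them. It therefore has countably many zeros. Exclude these zeros for the finitely many choices of $\sigma$ and $ab$.

**(c)** Hilbert's irreducibility theorem, in its density form [13, §§3.3–3.4], states that a separable polynomial over $\mathbb Q(w)$ keeps its Galois group under a set of integer specializations of density one. By Lemma 2, that group is $S_n$. ∎

## 5 Proof of Theorem 4

Let $\mathcal K$ be the set of matrices $f(L')$, where $L'$ ranges over competitors with weights at most $B$. We claim that if $\sigma f(L)$ lies in the closure of $\mathcal K$, then $\sigma$ is a relabeling.

Suppose that $f(L'_k)\to\sigma f(L)$. Passing to a subsequence, we may assume that the competitors have a common edge set and that $L'_k\to L''$.

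**Case I: Polyharmonic filter.** The matrices $f(L'_k)$ are bounded, so $L''\succ0$. Thus $L''$ is the Laplacian of a connected graph with at most $|E|$ edges, and $f(L'')=\sigma f(L)$. Theorem 1 gives the claim.

**Case II: Heat filter.** Here $\sigma f(L)=e^{-tL''}\succ0$, and $L^\sigma(w)=L''$ has a zero entry off the diagonal. The proof of Theorem 2 gives the claim.

Now suppose that the sorted spectra differ by at most $\varepsilon$. Then $\|D(f(L'))-D(\sigma f(L))\|_\infty\le\varepsilon$ for some $\sigma$. There are finitely many rearrangements, so for sufficiently small $\delta$ the claim forces $\sigma$ to be a relabeling. Then $\sigma f(L)=f(PLP^T)$ for a permutation matrix $P$. The matrix function $g$ is Lipschitz near this positive definite matrix, and applying it proves the bound. ∎

## 6 Proof of Theorem 5

A nonidentity permutation of $N\ge4$ nodes moves at least four pairs. Indeed, suppose that it sends $x$ to $y\ne x$. It moves the $N-2$ pairs $xz$ with $z\notin\{x,y\}$, and it also moves their images, all of which contain $y$. Consequently its fixed space in $\mathbb R^m$ has codimension at least two, and a transposition of two pairs is never a relabeling.

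**(a)** Let $S:(0,\infty)^m\to\mathbb R^m$ be the assignment, and suppose that its multiset separates non-isomorphic graphs. Let $A$ be the set of weightings with no nontrivial automorphism. It is open, and it is connected by the codimension bound.

The map $\operatorname{sort}\circ S$ is continuous and locally injective on $A$. By invariance of domain, its image is open. The image therefore lies in the interior of the cone of sorted vectors, so the entries of $S(w)$ are distinct for all $w\in A$. By connectedness, their relative order is constant on $A$. But a nontrivial relabeling preserves $A$ and changes this order, a contradiction.

For the second statement, unit weights give $f(L)=f(N)\Pi$, which every $\sigma$ fixes. For $w$ near the unit weighting, every $L^\sigma(w)$ is therefore the Laplacian of a complete graph with positive weights. When the $m$ distances are distinct, these graphs form $m!/N!$ isomorphism classes.

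**(b)** Let $G=K_N-ab$, and let $S_0$ be its distance vector at unit weights. For $S$ near $S_0$, put $F(S)=-g(D^{-1}S)_{ab}$, the recovered weight of $ab$. The recovered weights are local analytic coordinates, so $\nabla F(S_0)\ne0$. Near $S_0$, the set $\{F=0\}$ corresponds to weightings of $G$, and $\{F>0\}$ corresponds to complete graphs.

Choose two further nodes $c,d$, and let $\sigma$ exchange only the pairs $ac$ and $ad$. The relabeling $(c\,d)$ preserves both $F$ and $S_0$. So the $ac$ and $ad$ coordinates agree in $S_0$, and also in $\nabla F(S_0)$. Thus $\sigma$ fixes both vectors.

Use coordinates $(\xi,\zeta)$ centered at $S_0$, with $\zeta$ along the gradient and $\xi$ orthogonal to it. Locally $\{F=0\}$ is a graph $\zeta=h(\xi)$, with $F>0$ above it. The rearrangement acts by $(\xi,\zeta)\mapsto(\sigma\xi,\zeta)$.

If $h\circ\sigma=h$ near $0$, then $\sigma$ matches an open set of weightings of $G$ to weightings of $G$. This contradicts Theorem 1 or Theorem 2. The function $h-h\circ\sigma$ is odd under $\sigma$, so it must be positive on a nonempty open set. For those $\xi$, the point $(\sigma\xi,h(\xi))$ lies in $\{F>0\}$ and gives the required complete graph.

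**(c)** The Shrikhande graph and the $4\times4$ rook's graph are non-isomorphic strongly regular graphs with parameters $(16,6,2,2)$ [14]. For both, the only eigenvalues of $L$ on $\mathbf 1^\perp$ are $4$ and $8$. So $f(L)=\alpha\Pi+\beta L$, with the same $\alpha,\beta$ for both graphs. The distance is $2\alpha+14\beta$ on each of the $48$ edges, and $2\alpha+12\beta$ on each of the other $72$ pairs.

**(d)** Let the triangles be $\{c,x_i,y_i\}$, and write $R$ for the harmonic distance, which is effective resistance. Near unit weights, the $3k$ numbers

$$R(c,x_i),\qquad R(c,y_i),\qquad R(x_i,y_i)$$

are local coordinates for the weights, since each triple depends invertibly on the weights of its own triangle. For nodes $u,v$ in different triangles, $R(u,v)=R(u,c)+R(c,v)$. Permuting the $k$ numbers $R(x_i,y_i)$ therefore gives another weighting with the same spectrum.

Suppose that the $3k$ numbers are distinct. An isomorphism between two of these weightings fixes $c$ and preserves resistance to $c$, so it is the identity. The $k!$ weightings are thus pairwise non-isomorphic. ∎
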